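# Learning from shifted positive examples – How much can unlabeled data replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PU (positive and unlabeled) learning under positive covariate shift, the positive examples are labeled correctly but may lie where the target distribution has no mass. Mansouri and Ben-David (2025) showed that, on $[0,1]^k$ with margin $\gamma$, the number of positive examples need not depend on $k$, provided the learner has about $N=(\sqrt k/\gamma)^k$ unlabeled examples. Their lower bound labels a grid at random, which leaves open whether simple labeling functions avoid the exponential cost. We show that the cost persists when the labeling function is a halfspace and the concept class has two members. With $b$ positive examples, at fixed accuracy and in high dimension, the optimal number of unlabeled examples lies between $N^{\Omega(1/(b\log b))}$ and $N^{O(1/b)}$. Polynomially many unlabeled examples suffice only if $b$ is nearly linear in $k$. The lower bound comes from a nearly tight theorem for general classes of labeling functions.

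## 1 Introduction

A PU learner must build a classifier from confirmed positive examples and a pool of unlabeled ones. The two samples often have different origins. For instance, a clinic may hold unlabeled records of its own patients and obtain confirmed cases from a national registry. A single measurement may decide the diagnosis at the clinic, even though it fails on registry patients of a kind the clinic never sees. One would like to learn the simple local rule from few confirmed cases, using the unlabeled records to decide which cases are relevant.

**The positive covariate shift setup.** Mansouri and Ben-David (2025) formalize this as *positive covariate shift* (PCS). One labeling function governs both samples. The concept class $\mathcal C$ has to fit it only on the target distribution. The positive data cover the target's positives with weight ratio $r$.

For VC dimension $d$ and margin $\gamma$ on $[0,1]^k$, their algorithm reaches error $\varepsilon$ from $\tilde O(d/(r^2\varepsilon))$ positive examples. When the class prior is bounded below, it uses $\tilde O((N+d)/\varepsilon)$ unlabeled examples, where
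$$N=(\sqrt k/\gamma)^k .$$
They also show that roughly $(1+1/(2\gamma))^{k/2}$ examples are necessary in total.

That lower bound uses labeling functions of exponential complexity. If the labeling function is a halfspace, then $\tilde O(k)$ examples of each kind suffice at fixed $r$ and $\varepsilon$, because one can learn the halfspace itself. So for linear labelings one may hope to keep the small positive sample and make the unlabeled sample polynomial. We prove that this is impossible, and we determine the trade-off between the two samples.

**Our Contributions.** Let $a$ and $b$ be the numbers of unlabeled and positive examples, and put $s=\max\{2,r\varepsilon b\}$.

1. We prove that exponentially many unlabeled examples are needed even for linear labelings.
2. We give an algorithm showing that our bounds are tight up to a logarithmic factor in $b$ and, in $a$, factors polynomial in $s$.

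The individual results are as follows.

- *General labeling classes.* We introduce the *separation function* $\operatorname{sep}(m)$, a quantitative relative of the claw number. Theorem 2 shows that about $\operatorname{sep}(s\log s)/s$ unlabeled examples are necessary. Theorem 5 shows that about $\operatorname{sep}(s)$ suffice for finite concept classes. The logarithm cannot be removed in general (Proposition 3).
- *Arbitrary labelings with a margin.* At the positive sample size used by Mansouri and Ben-David, their factor $N$ is optimal up to $2^{O(k)}$ (Corollary 4).
- *Linear labelings.* Theorems 8 and 10 give the trade-off for every dimension and margin. The upper bound holds for every VC class. For fixed $s$ and large $k$, the optimal $a$ is roughly an $s$-th root of $N$. Polynomial $a$ forces $b=\Omega(k/\log^2k)$ (Corollary 11).

**Table 1.** Unlabeled sample size for a two-concept class. Here $r,\varepsilon,\gamma$ and a sufficiently large $s$ are fixed, and $k\to\infty$.

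| Labeling function | Necessary | Sufficient | Source |
|---|---|---|---|
| Arbitrary, margin $\gamma$ | $\Omega((1+1/(2\gamma))^{k/2})$ | $\tilde O(N)$ | Mansouri and Ben-David (2025) |
| Arbitrary, margin $\gamma$ | $\Omega(21^{-k}N)$ | | Corollary 4 |
| Monotone conjunction | $2^{\Omega(k/(s\log s))}$ | $2^{O(k/s)}$ | Remark 6 |
| Halfspace, margin $\gamma$ | $N^{\Omega(1/(s\log s))}$ | $N^{O(1/s)}$ | Theorems 8 and 10 |

**Related works.** Liu et al. (2002) proved finite sample bounds for realizable PU learning without shift. They choose, among the concepts containing the positive sample, one that contains the fewest unlabeled points. Sakai and Shimizu (2019) and Hammoudeh and Lowd (2020) proposed risk estimators for shifted positives.

The closest work is the PCS analysis of Mansouri and Ben-David (2025), which adapts the domain adaptation bounds of Ben-David and Urner (2012). Both papers reduce from the Left/Right problem of Kelly et al. (2010). They bound $a+b$, a quantity that is polynomial for linear labelings. Other recent theory treats imperfect unlabeled data (Lee et al., 2025), active queries (Mansouri et al., 2026) and proper learning from positives alone (Ben-David et al., 2026). We know of no earlier superpolynomial lower bound on the unlabeled sample in PCS with linear labelings.

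We borrow several tools. Our hard instances keep the two-concept form of the Left/Right reduction. Moment matching with Chebyshev polynomials comes from support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Squared polynomials on the moment curve are the classical source of neighborly polytopes (Gale, 1963), and the relation $m\log(n/m)\approx k$ is familiar from random $m$-neighborly polytopes with $n$ vertices (Donoho and Tanner, 2005). Lemma 9 uses Maurey's sampling argument (Pisier, 1981).

The longer proofs appear in the appendix.

## 2 Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $\mathcal D_{\mathcal X}$ for its marginal, $\alpha>0$ for the probability of label 1, and $\mathcal D_+$ for the law of $x$ given $y=1$. A learner receives independent samples $S^P\sim\mathcal P^b$ and $S^U\sim\mathcal D_{\mathcal X}^a$, with $b\ge1$. It may be randomized, and it may output any classifier $h$. Its error is $\operatorname{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

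A *labeling class* $\mathcal F$ is a set of maps $\mathcal X\to\{0,1,*\}$. The value $*$ marks points that carry no data, such as points inside a margin.

**Definition 1 (PCS instances).** The set $\mathcal W(\mathcal C,\mathcal F,r)$ consists of the pairs $(\mathcal D,\mathcal P)$ such that:

1. some $c^\star\in\mathcal C$ has $\operatorname{err}_{\mathcal D}(c^\star)=0$;
2. some $\ell\in\mathcal F$ satisfies $\ell(x)=y$ almost surely under $\mathcal D$, and $\ell(x)=1$ almost surely under $\mathcal P$;
3. $\mathcal P(A)\ge r\,\mathcal D_+(A)$ for every measurable $A$.

As in the hard instances of Mansouri and Ben-David, $\mathcal P$ may put mass on positive points outside the support of $\mathcal D_{\mathcal X}$. Their upper bound requires condition 3 only for certain sets $A$. Using all sets strengthens our lower bounds, and it is an additional assumption in our upper bounds.

**Definition 2.** A learner *$(\varepsilon,\delta)$-learns* a set of instances with sample sizes $(a,b)$ if, on each instance, its error is at least $\varepsilon$ with probability at most $\delta$.

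**Margins.** A classifier on $\mathbb R^k$ has *margin $\gamma$* if it is constant on every Euclidean ball of radius $\gamma$ that has positive $\mathcal D_{\mathcal X}$-mass. Call an instance on $[0,1]^k$ *$\gamma$-regular* if $\alpha\ge1/2$ and both $c^\star$ and some $\{0,1\}$-valued extension of $\ell$ have margin $\gamma$. Regular instances meet the hypotheses of the PCS upper bound of Mansouri and Ben-David.

Let $\mathcal H_\gamma$ be the class of labelings of $[0,1]^k$ that, for some unit vector $w$ and some $\theta$, equal 1 where $\langle w,x\rangle\ge\theta$, equal 0 where $\langle w,x\rangle\le\theta-\gamma$, and equal $*$ elsewhere. Every instance labeled by a halfspace with margin $\gamma$ belongs to $\mathcal W(\mathcal C,\mathcal H_\gamma,r)$.

**Notations:** We identify concepts with sets and count sample points with multiplicity. The point mass at $x$ is $\delta_x$. The letter $M$ denotes a sufficiently large universal constant, which may differ between statements. We do not optimize constants, and we make the usual measurability assumptions.

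## 3 Analysis of Realizable PCS Learning – General Labeling Classes

We first prove a lower bound in terms of the following quantity, and then nearly match it.

**Definition 3 (separation function).** The class $\mathcal F$ *separates* $Y$ from $Z$ if some $\ell\in\mathcal F$ equals 1 on $Y$ and 0 on $Z$. Let $\operatorname{sep}_{\mathcal F}(m)$ be the supremum of the integers $t$ with the following property: for some distribution $Q$, independent samples $Y\sim Q^m$ and $Z\sim Q^t$ are separated with probability at least $9/10$. The empty supremum is 0.

Deleting points preserves separation, so $\operatorname{sep}_{\mathcal F}$ is non-increasing.

**Remark 1.** Suppose $\mathcal F$ is $\{0,1\}$-valued and the sets $\ell^{-1}(0)$ have claw number $\mathfrak h\ge1$. This gives arbitrarily large finite sets on which every $\mathfrak h$-subset is separated from its complement. Uniform distributions on these sets show that $\operatorname{sep}_{\mathcal F}(\mathfrak h)=\infty$.

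Call $\mathcal F$ *anchored at $x_0$* if it contains the constant 1 and all its members label $x_0$ by 1. Put $\mathcal C_{0,1}=\{\{x_0\},\mathcal X\}$.

**Theorem 2.** *Let $\mathcal F$ be anchored, $r\le1/2$ and $\varepsilon\le10^{-3}$. Suppose that*
$$\operatorname{sep}_{\mathcal F}(\lceil Ms\ln s\rceil)\ \ge\ Ms(s+\varepsilon a).$$
*Then for every learner there is an instance in $\mathcal W(\mathcal C_{0,1},\mathcal F,r)$, with $\alpha\ge1/2$, on which its error is at least $\varepsilon$ with probability at least $2/5$.*

In the proof, the target puts mass $3\varepsilon$ on a large random set $Z$, and the learner must decide whether $Z$ is positive. If it is, about $s$ positive examples come from $Z$. If it is not, we imitate those examples by *decoys*, which are random points that $\mathcal F$ can separate from $Z$.

Separation requires the decoys to be few, but then they repeat in the sample. Avoiding repetitions takes $s^2$ decoys, and for halfspaces this would give only $s\gtrsim\sqrt k$, up to logarithms, when $a$ is polynomial. We instead place decoys in both instances and weight them so that the repetition patterns agree. Then $O(s\ln s)$ decoys suffice, and this order is optimal.

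**Proposition 3.** *Fix $r$ and $\varepsilon$. For every $n\ge2$ there is an anchored class $\mathcal F$ with $\operatorname{sep}_{\mathcal F}(n)=\infty$ such that $\mathcal W(\mathcal C_{0,1},\mathcal F,r)$ can be $(\varepsilon,1/3)$-learned with $b=O(n/\ln n)$ and finite $a$.*

Our first application is to labelings restricted only by a margin.

**Corollary 4.** *Let $\gamma\le1/10$, $r\le1/2$, $\varepsilon\le10^{-3}$ and $\mathcal C=\{[0,1]^k,\{x:x_1\ge1/2\}\}$. A learner that $(\varepsilon,1/3)$-learns all $\gamma$-regular instances with weight ratio $r$ needs*
$$s^2(s+\varepsilon a)\ln s\ \ge\ 21^{-k}N/M .$$

*Proof.* Take $x_0=(1,\dots,1)$. Let $\mathcal F$ consist of the labelings that give $x_0$ the label 1 and keep opposite labels at distance at least $5\gamma$. Let $Q$ be uniform on $[0,1/4]\times[0,1]^{k-1}$.

The unit ball has volume at most $(2\pi e/k)^{k/2}$, so two draws from $Q$ are within $5\gamma$ with probability at most $4\cdot21^k/N$. A union bound gives $\operatorname{sep}_{\mathcal F}(m)\ge\lfloor 21^{-k}N/(40m)\rfloor$. Now apply Theorem 2.

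Its hard marginals are supported on $x_0$ and finitely many draws from $Q$. On such a support, $\{x_1\ge1/2\}$ agrees with $\{x_0\}$ and has margin $\gamma$. Assigning 0 to exactly the points within $2\gamma$ of $\ell^{-1}(0)$ extends $\ell$ with margin $\gamma$. ∎

For the upper bound we modify the rule of Liu et al. (2002). Under PCS the target concept need not contain $S^P$, so we replace that requirement by a test on the labeling class.

> **Algorithm 1.** Input: $S^P$, $S^U$, $\mathcal C$, $\mathcal F$.
> 1. Call $c\in\mathcal C$ *admissible* if $\mathcal F$ separates $S^P$ from $S^U\setminus c$.
> 2. Return an admissible concept that minimizes $|S^U\cap c|$.

**Theorem 5.** *Let $\mathcal C$ be finite, let $\mathcal F$ be any labeling class, and let $m\ge1$. Algorithm 1 $(\varepsilon,\delta)$-learns $\mathcal W(\mathcal C,\mathcal F,r)$ whenever*
$$s\ge Mm\ln\frac{2|\mathcal C|}{\delta}\qquad\text{and}\qquad \varepsilon a\ge M\big(\operatorname{sep}_{\mathcal F}(m)+1\big)\ln\frac{2|\mathcal C|}{\delta}.$$

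**Remark 6.** Monotone conjunctions on $\{0,1\}^k$ are anchored at the all-ones point, and they satisfy
$$\lfloor e^{k/(6m)}/10\rfloor\le\operatorname{sep}(m)\le m\,2^{k/m}.$$
For the upper bound, each of the $2^k$ conjunctions separates the samples with probability at most $\max_p p^m(1-p)^t\le(m/(et))^m$.

For the lower bound, let each coordinate be 0 with probability $1/(m+1)$, independently. Take the conjunction of all variables that equal 1 throughout $Y$. Each coordinate independently rejects a fresh point with probability at least $1/(e(m+1))\ge1/(6m)$, and a union bound over $Z$ finishes the argument. Theorems 2 and 5 then give the third row of Table 1.

## 4 Analysis of Realizable PCS Learning – Linear Labelings

In this section $\mathcal X=[0,1]^k$. Put $k^*=k\min\{1,\gamma^{-2}\}$ and
$$
G(u)=\begin{cases}\left(\dfrac{ek}{u\gamma^2}\right)^{k/u}, & 0<u\le k^*,\\[2mm] 1,& u>k^*.\end{cases}
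$$
The function $G$ is non-increasing and satisfies $G(u/2)\ge G(u)^2$. For $u\le k^*$ it equals $N^{2/u}(e/u)^{k/u}$.

### 4.1 Lower bound

Let $x_0$ have its first $k_0=\lceil k/2\rceil$ coordinates equal to 1 and the rest equal to $1/2$. Let $c_0=\{x:\sum_{i\le k_0}x_i\ge k_0/2\}$.

**Lemma 7.** *Let $\mathcal F=\{\ell\in\mathcal H_{5\gamma}:\ell(x_0)=1\}$. If $Mm\le k^*$, then $\operatorname{sep}_{\mathcal F}(m)\ge G(Mm)$. This is witnessed by a distribution whose first $k_0$ coordinates are zero.*

**Theorem 8.** *Let $\mathcal C=\{c_0,\mathcal X\}$, $r\le1/2$ and $\varepsilon\le10^{-3}$. Suppose that*
$$Ms(s+\varepsilon a)\ \le\ G(Ms\ln s).$$
*Then for every learner there is a $\gamma$-regular instance in $\mathcal W(\mathcal C,\mathcal H_\gamma,r)$, labeled by a halfspace, on which its error is at least $\varepsilon$ with probability at least $2/5$.*

*Proof.* The hypothesis gives $G(Ms\ln s)>1$, so $Ms\ln s\le k^*$. Take $M$ large relative to the constants in Theorem 2 and Lemma 7. Since $G$ is non-increasing, the lemma then verifies the hypothesis of Theorem 2.

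The hard marginal is supported on $x_0$ and on points whose first $k_0$ coordinates vanish. There $c_0$ agrees with $\{x_0\}$. These points are at distance $\sqrt{k_0}/2$ from the boundary of $c_0$, which exceeds $2\gamma$ because $k/\gamma^2\ge Ms\ln s$. The hyperplane through the middle of the gap of $\ell\in\mathcal H_{5\gamma}$ is at distance at least $2.5\gamma$ from the support. So the instance is $\gamma$-regular. ∎

For $\gamma<1/4$, the same proof works with the decision stump $\{x_1\ge1/2\}$ in place of $c_0$.

### 4.2 Upper bound

For $\mathcal F=\mathcal H_\gamma$, a concept $c$ is admissible exactly when the convex hulls of $S^P$ and $S^U\setminus c$ are at distance at least $\gamma$. This is a convex quadratic program.

To handle infinite concept classes, we show that accidental separation is rare enough to survive a union bound over $a^d$ labelings of the sample. Given a list of points, call a set of indices *exposed* if $\mathcal H_\gamma$ separates its points from the rest of the list.

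**Lemma 9.** *For any list of $n$ points in $[0,1]^k$ and any $2\le j\le n$, the fraction of $j$-subsets that are exposed is at most*
$$\big(6000\,G(j/256)\,j/n\big)^{j/4}.$$

**Theorem 10.** *Let $\mathcal C$ have VC dimension $d\ge1$. Algorithm 1 $(\varepsilon,\delta)$-learns $\mathcal W(\mathcal C,\mathcal H_\gamma,r)$ whenever*
$$s\ge M\Big(d\ln\frac2\varepsilon+\ln\frac2\delta\Big)\qquad\text{and}\qquad \varepsilon a\ge Ms\,G(s/M).$$

**Corollary 11.** *Fix $r\le1/2$ and $\varepsilon\le10^{-3}$. Let $a^*$ be the least $a$ with which $\mathcal W(\{c_0,\mathcal X\},\mathcal H_\gamma,r)$ can be $(\varepsilon,1/3)$-learned from $b$ positive examples.*

1. *For fixed $\gamma$, fixed $s\ge M\ln(1/\varepsilon)$ and all large $k$,*
$$N^{1/(Ms\ln s)}\le a^*\le N^{M/s}.$$
2. *For fixed $\gamma$, if $a^*\le k^{O(1)}$ then $b=\Omega(k/\ln^2k)$.*
3. *For fixed $k$ and $b$ with $Ms\ln s\le k$, we have $a^*\to\infty$ as $\gamma\to0$.*

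*Proof.* For fixed $u$ and $\gamma$, we have $\ln G(u)=(2+o(1))(\ln N)/u$. So part 1 follows from Theorems 8 and 10.

For part 2 we may assume $s\le k$. Put $u=Ms\ln s$. Either $u>k^*=\Omega(k)$, or Theorem 8 gives $e^{k/u}\le G(u)\le k^{O(1)}$. In both cases $u=\Omega(k/\ln k)$.

Part 3 follows from Theorem 8, since $G(u)\to\infty$ as $\gamma\to0$ for every $u\le k$. ∎

## 5 Conclusion

Under positive covariate shift, unlabeled data can stand in for positive examples, but the cost is exponential already for conjunctions and halfspaces. The separation function determines this cost up to the factors that distinguish Theorems 2 and 5. For halfspaces, a factor $\ln s$ in the number of positive examples remains between our bounds. Proposition 3 shows that no general lower bound in terms of the separation function can remove it. We do not know which side is tight for halfspaces.

## A Useful Theorems

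**Lemma 12** (Li et al., 2001; Har-Peled and Sharir, 2011). *Let $\mathcal B$ have VC dimension at most $d$, and let $\eta\le1/4$. Let $\hat\mu$ be the empirical measure of at least $M(d\ln(1/\eta)+\ln(2/\delta))/\eta$ independent draws from $\mu$. With probability at least $1-\delta$,*
$$|\hat\mu(A)-\mu(A)|\le\tfrac12\max\{\mu(A),\eta\}\quad\text{for all }A\in\mathcal B.\tag{1}$$

For finite $\mathcal B$, Chernoff's bound and a union bound give the same statement with $\ln|\mathcal B|$ in place of $d\ln(1/\eta)$.

**Lemma 13** (Valiant and Valiant, 2011; Ferreira Pinto Jr. and Harms, 2025). *Fix $\tau>0$. There is a test that uses $O(n/\ln n)$ draws from a distribution on $\mathbb N$ and, with probability at least $2/3$, accepts if the support has at most $n$ points and rejects if every set of $n$ points has mass at most $1-\tau$.*

We also use the following standard facts.

- For real $0<x\le n$, we have $\sum_{i\le x}\binom ni\le(en/x)^x$. By Sauer's lemma, this bounds the number of traces on $n$ points of a class of VC dimension at most $x$.
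- A ball of radius $R$ in $\mathbb R^k$ can be covered by at most $(1+2R/\tau)^k$ balls of radius $\tau$.
- The total variation distance between $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$ is at most $|u-v|$.

## B Missing Proofs from Section 3

We begin with the weights of the decoys.

**Lemma 14.** *For $\kappa>0$ and an integer $K\ge2$, there are finitely supported measures $\sigma_0,\sigma_1$ on $(0,\infty)$ such that*
$$\int d\sigma_i\le108\kappa K,\qquad\int\lambda\,d\sigma_i\le9\kappa\qquad(i=0,1),$$
*and*
$$\sum_{j\ge1}\left|\int e^{-\lambda}\frac{\lambda^j}{j!}\,d(\sigma_0-\sigma_1)-\kappa\mathbf 1[j=1]\right|\le9\kappa2^{-K}.\tag{2}$$

*Proof.* Let $u$ be the decreasing affine map from $[1/(12K),K/12]$ onto $[-1,1]$. Then $u(0)=(K^2+1)/(K^2-1)$. Define $\lambda_0<\dots<\lambda_K$ by $u(\lambda_l)=\cos(l\pi/K)$, and put
$$\omega_l=\prod_{l'\ne l}\frac{\lambda_{l'}}{\lambda_{l'}-\lambda_l}.$$
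By Lagrange interpolation, $\sum_l\omega_lp(\lambda_l)=p(0)$ for every polynomial $p$ of degree at most $K$.

The sign of $\omega_l$ is $(-1)^l=T_K(u(\lambda_l))$, where $T_K$ is the Chebyshev polynomial. Hence
$$\sum_l|\omega_l|=T_K(u(0))\le\Big(u(0)+\sqrt{u(0)^2-1}\Big)^K=\Big(\frac{K+1}{K-1}\Big)^K\le9.$$
Let $\sigma_0$ and $\sigma_1$ be the positive and negative parts of $\kappa\sum_l(\omega_l/\lambda_l)\delta_{\lambda_l}$. The first two bounds follow, using $\lambda_l\ge1/(12K)$.

Put $f_j(\lambda)=e^{-\lambda}\lambda^{j-1}/j!$. The $j$-th term of (2) equals $\kappa|\sum_l\omega_lf_j(\lambda_l)-f_j(0)|$, and the Taylor terms of degree at most $K$ cancel in it. The coefficient of $\lambda^n$ in $f_j$ has absolute value at most $\binom n{j-1}/n!$. These bounds sum over $j$ to $2^n/n!$. Since $\lambda_l\le K/12$, the left side of (2) is at most
$$9\kappa\sum_{n>K}\frac{(K/6)^n}{n!}\le9\kappa\sum_{n>K}(e/6)^n\le9\kappa2^{-K}.\qquad∎$$

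### Proof of Theorem 2

Set $\rho=3\varepsilon$, $\beta=10b$ and $\kappa=2\beta r\rho\le60s$. Let
$$K=\lceil\log_2(54000s)\rceil,\qquad m=\lceil10800\kappa K\rceil,\qquad t=\lceil100\kappa(\kappa+\rho a+3)\rceil.$$
Take $\sigma_0,\sigma_1$ from Lemma 14. The right side of (2) is at most $0.01$.

For large $M$ we have $m\le Ms\ln s$ and $t\le Ms(s+\varepsilon a)$. So there is a distribution $Q$ for which samples of sizes $m$ and $t$ are separated with probability at least $0.9$.

**Two random instances.** In experiment $i\in\{0,1\}$, draw $Z=(z_1,\dots,z_t)\sim Q^t$. Independently, draw a Poisson process of decoys $(y,\lambda)$ with intensity $Q\otimes\sigma_i$. With $U_Z=\frac1t\sum_l\delta_{z_l}$, define
$$\mathcal D_i=(1-\rho)\delta_{(x_0,1)}+\frac\rho t\sum_l\delta_{(z_l,i)},\qquad
\Gamma_i=\beta\delta_{x_0}+i\kappa U_Z+\sum_{(y,\lambda)}\lambda\delta_y .$$
Let $\mathcal P_i=\Gamma_i/\Gamma_i(\mathcal X)$.

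Call experiment 1 *valid* if $\Gamma_1(\mathcal X)\le2\beta$. In that case all labels are 1 and
$$\mathcal P_1\ge\tfrac12\delta_{x_0}+r\rho U_Z\ge r(\mathcal D_1)_+ .$$

Call experiment 0 *valid* if $\Gamma_0(\mathcal X)\le2\beta$ and $\mathcal F$ separates the decoy positions from $Z$. The separating labeling gives $x_0$ the label 1. So $x_0\notin Z$, the concept $\{x_0\}$ realizes $\mathcal D_0$, and $\mathcal P_0\ge\frac12\delta_{x_0}\ge r(\mathcal D_0)_+$.

Thus a valid experiment produces an instance in $\mathcal W(\mathcal C_{0,1},\mathcal F,r)$ with $\alpha\ge1-\rho$.

We have $\mathbb E[\Gamma_i(\mathcal X)-\beta]\le10\kappa\le0.03\beta$. By Markov's inequality, each mass condition fails with probability at most $0.03$. Likewise, experiment 0 has more than $m$ decoys with probability at most $0.01$. Given that it has at most $m$, their positions are independent draws from $Q$, so separation fails with probability at most $0.1$. Under any coupling, both experiments are therefore valid except with probability $0.17$.

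**Generating the samples.** In experiment $i$, draw $S^U$ from the marginal of $\mathcal D_i$. Draw a multiset $\tilde S_i$ from the Poisson process with intensity $\Gamma_i$. If it has at least $b$ points, let $S^P$ be the first $b$ in a uniformly random order. Given the instance and this event, the learner's input has the required law.

The multiset $\tilde S_i$ has three parts:

- $\mathrm{Poi}(\beta)$ copies of $x_0$;
- $\mathrm{Poi}(\lambda)$ copies of $y$ for each decoy $(y,\lambda)$;
- if $i=1$, a further $\mathrm{Poi}(\kappa)$ *genuine* points $z_l$, with independent uniform indices $l$.

By the marking theorem for Poisson processes, the numbers of decoys seen exactly $j$ times, for $j\ge1$, are independent Poisson variables with means $\int e^{-\lambda}\lambda^j/j!\,d\sigma_i$. Given these numbers, the positions of those decoys are independent draws from $Q$.

**Coupling.** Define experiment $1'$ like experiment 1, except that each genuine point is replaced by a fresh draw from $Q$. A fresh point contributes to the multiset exactly as a decoy seen once does. Together, the fresh points add $\kappa$ to the mean for $j=1$.

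By (2), the multisets in experiments $0$ and $1'$ have total variation distance at most $0.01$. In both, the multiset is independent of $(Z,S^U)$, and this pair has the same law. So we can couple the two experiments to have the same $Z$, the same $S^U$ and the same multiset, except with probability $0.01$.

Next we couple $1'$ with $1$. Use the same decoys, the same counts and the same indices for $S^U$. Let $E$ be the event that the genuine indices are distinct, avoid the indices used by $S^U$, and number at most $t/3$. Then
$$\Pr[E^c]\le\frac{\kappa^2/2+\kappa\rho a+3\kappa}{t}\le0.01 .$$
On $E$, form the list $Z$ of experiment 1 from that of experiment $1'$ by writing the fresh points at the genuine indices. Off $E$, keep the list unchanged. Given the indices, counts and decoys, the new list consists of independent draws from $Q$, so experiment 1 has the correct law. On $E$, both samples are the same as in experiment $1'$.

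**Conclusion.** We have $\Pr[\mathrm{Poi}(10b)<b]\le e^{-10b}(10e)^b<0.01$. So with probability at least $0.8$, both experiments $0$ and $1$ are valid, they give the learner the same input, and their lists $Z$ agree in at least $2t/3$ places.

Run the learner with the same random bits in both, and let $h$ be its output. At each common entry of the lists, $h$ is wrong in one of the two experiments. Therefore
$$\operatorname{err}_{\mathcal D_0}(h)+\operatorname{err}_{\mathcal D_1}(h)\ge2\rho/3=2\varepsilon .$$
Hence for some $i$, with probability at least $0.4$, experiment $i$ is valid, supplies $b$ positive examples, and leads to error at least $\varepsilon$. Averaging over the instance gives a valid instance with failure probability at least $0.4$. Its points $z_l$ can be taken in any prescribed set of full $Q$-measure. ∎

### Proof of Proposition 3

Let $\mathcal X=\mathbb N$. Let $\mathcal F$ consist of the constant 1 and the indicators of sets that contain $x_0$ and have size at most $n+1$. Uniform distributions on large sets give $\operatorname{sep}_{\mathcal F}(n)=\infty$.

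The learner applies Lemma 13 to $S^P$, with support bound $n+1$ and $\tau=r\varepsilon/4$. It outputs $\mathcal X$ if the test rejects or if the two samples share a point other than $x_0$. Otherwise it outputs $\{x_0\}$.

Suppose $\mathcal D$ has negative mass. Then $\{x_0\}$ is correct, the samples share no other point, and $\mathcal P$ has at most $n+1$ atoms. So the learner succeeds with probability at least $2/3$.

Now suppose all labels are positive. We may assume that the points other than $x_0$ have total mass at least $\varepsilon$, since otherwise both outputs succeed. Call such a point *heavy* if its mass is at least $\varepsilon/(4n+4)$.

If the heavy points carry mass at least $\varepsilon/2$, then with probability at least $2/3$, a sufficiently large $S^U$ contains all of them and $O(1/(r\varepsilon))$ positive examples contain one. Otherwise, $\mathcal D_{\mathcal X}$ has mass at least $\varepsilon/4$ outside any $n+1$ points. Then $\mathcal P$ has mass at least $\tau$ outside them, and the test rejects with probability at least $2/3$. ∎

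### Proof of Theorem 5

Here and in Appendix C, write $\mu=\mathcal D_{\mathcal X}$, $\eta=\varepsilon/4$ and $A_c=c^\star\setminus c$. Condition 3 of Definition 1 implies $\mathcal P(A)\ge r\mu(A\cap c^\star)$ for all $A$. Call a sample *representative* if it satisfies (1) for all sets $c^\star\setminus c$ and $c\setminus c^\star$ with $c\in\mathcal C$. The next step is the argument of Liu et al. (2002).

**Lemma 15.** *Almost surely, if $S^U$ is representative and every admissible $c$ has $\mu(A_c)<\eta$, then Algorithm 1 has error less than $\varepsilon$.*

*Proof.* The true labeling shows that $c^\star$ is almost surely admissible. So the output $c$ satisfies $\hat\mu(c)\le\hat\mu(c^\star)$, where $\hat\mu$ is the empirical measure of $S^U$. Thus $\hat\mu(c\setminus c^\star)\le\hat\mu(A_c)\le3\eta/2$. By (1), $\mu(c\setminus c^\star)\le3\eta$, and the total error is less than $4\eta$. ∎

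Fix $c$ with $\mu(A_c)\ge\eta$, and let $Q=\mu(\cdot\mid A_c)$. Then $\mathcal P\ge r\eta Q$ and $\mu\ge\eta Q$. Writing both distributions as mixtures, we see that $S^P$ and $S^U$ contain $\mathrm{Bin}(b,r\eta)$ and $\mathrm{Bin}(a,\eta)$ independent draws from $Q$, respectively.

Put $t=\operatorname{sep}_{\mathcal F}(m)+1$ and $n=\lceil10\ln(4|\mathcal C|/\delta)\rceil$. By Chernoff's bound, these two counts are at least $nm$ and $nt$, except with probability $\delta/(4|\mathcal C|)$. In that case, form $n$ independent pairs of batches of sizes $m$ and $t$.

All these points lie outside $c$. So if $c$ is admissible, every pair is separated. By the choice of $t$, this has probability at most $0.9^n\le\delta/(4|\mathcal C|)$.

A union bound over $c$ costs $\delta/2$. By the finite case of Lemma 12, $S^U$ is representative except with probability $\delta/2$. Lemma 15 completes the proof. ∎

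## C Missing Proofs from Section 4

### Proof of Lemma 7

Put $u=Mm$, so that $k/u\ge1$ and $k/(u\gamma^2)\ge1$. Define
$$J=\Big\lfloor\frac{k}{400m}\Big\rfloor,\qquad \Lambda=\Big\lfloor\frac1{36}\ln\frac{J}{400\gamma^2}\Big\rfloor,\qquad L=\min\{\Lambda,m\}.$$
For large $M$,
$$J\ge\frac M{800}\cdot\frac ku,\qquad \Lambda\ge3+\frac1{36}\ln\frac{k}{u\gamma^2}.\tag{3}$$
Let $q$ be the least power of two with $q\ge21m/L$. Let $H$ be a $q\times q$ Hadamard matrix, so its entries are $\pm1$ and $H^{\mathsf T}H=qI$.

**The distribution.** A point $x\sim Q$ is built from $J$ independent pairs $(v_j,\zeta_j)$, each uniform on $[q]\times[0,1]$. We call $v_j$ the *bucket* of $x$ in block $j$. This block has the coordinates
$$x_{j,i,l}=\tfrac12\big(1+H_{i,v_j}\zeta_j^{\,l}\big)\in[0,1],\qquad i\in[q],\quad 0\le l\le2L .$$
Each block uses $q(2L+1)\le126m$ coordinates, so all blocks fit among the last $\lfloor k/2\rfloor$ coordinates. All other coordinates are zero.

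**The separating hyperplane.** Let $Y\sim Q^m$. For a block $j$ and a bucket $v$, put
$$p_{j,v}(\zeta)=\prod_{y\in Y:\ v_j(y)=v}\big(\zeta-\zeta_j(y)\big)^2$$
if the product has at most $L$ factors. The empty product is 1. If there are more than $L$ factors, put $p_{j,v}=0$. The coefficients $p_{j,v,l}$ of this polynomial satisfy $\sum_l|p_{j,v,l}|\le4^L$. Define
$$w_{j,i,l}=\frac2q\sum_vH_{i,v}\,p_{j,v,l},\qquad g(x)=\sum_{j,i,l}w_{j,i,l}\big(x_{j,i,l}-\tfrac12\big).$$
Orthogonality of the columns of $H$ gives, for $x$ in the support of $Q$,
$$g(x)=\sum_{j=1}^Jp_{j,v_j}(\zeta_j),\qquad\text{and}\qquad \|w\|^2=\frac4q\sum_{j,v,l}p_{j,v,l}^2\le4J\cdot16^\Lambda.\tag{4}$$
In particular $g$ vanishes on $Y$. It also vanishes at $x_0$, whose block coordinates all equal $1/2$.

**A fresh point is far from the hyperplane.** Let $x\sim Q$ be independent of $Y$. Over the joint choice of $x$ and $Y$, the $J$ terms of $g(x)$ in (4) are independent and nonnegative. Consider one of them.

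If $L=m$, the bucket of $x$ cannot hold more than $L$ points of $Y$. If $L=\Lambda$, it does so with probability at most
$$\binom mLq^{-L}\le\Big(\frac{em}{qL}\Big)^L\le e^{-2\Lambda}.$$

Now condition on $\zeta_j$ and on all buckets, and suppose that the bucket of $x$ holds at most $L$ points of $Y$. Since $\int_0^1|\zeta-\zeta'|^{-1/2}d\zeta'\le2\sqrt2<3$, the conditional expectation of $p_{j,v_j}(\zeta_j)^{-1/4}$ is at most $3^\Lambda$. By Markov's inequality, the term is below $e^{-16\Lambda}$ with probability at most $3^\Lambda e^{-4\Lambda}\le e^{-2\Lambda}$.

So each term is below $e^{-16\Lambda}$ with probability at most $2e^{-2\Lambda}$. As $\Lambda\ge3$, the probability that this happens for at least half of the terms is at most
$$2^J\big(2e^{-2\Lambda}\big)^{J/2}\le e^{-\Lambda J/2}.$$
Outside this event $w\ne0$, and (4) and the definition of $\Lambda$ give
$$\frac{g(x)}{\|w\|}\ge\frac{(J/2)e^{-16\Lambda}}{2\sqrt J\,4^\Lambda}\ge\frac{\sqrt J}{4}e^{-18\Lambda}\ge5\gamma .$$

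Take $t=\lfloor e^{\Lambda J/2}/10\rfloor$ and $Z\sim Q^t$. With probability at least $9/10$, the last inequality holds at every point of $Z$. Then the labeling that is 1 where $g\le0$ and 0 where $g\ge5\gamma\|w\|$ belongs to $\mathcal F$ and separates $Y$ from $Z$.

Finally, (3) gives $\Lambda J/2\ge(M/57600)\ln G(u)$. Since $\ln G(u)\ge1$, this is at least $\ln G(u)+3$ for large $M$. Hence $t\ge G(u)$. ∎

### Proof of Lemma 9

Write $\bar Y$ for the mean of the points indexed by $Y$. Let $Y$ be an exposed $j$-set with unit normal $w$, and let $Y'$ be any $j$-set. Pairing the points of $Y\setminus Y'$ with those of $Y'\setminus Y$ gives
$$\|\bar Y-\bar Y'\|\ge\langle w,\bar Y-\bar Y'\rangle\ge\gamma\,|Y'\setminus Y|/j.\tag{5}$$

Let $Y_1$ be a uniformly random subset of $Y$ of size $h=\lfloor j/2\rfloor\ge j/3$. Each coordinate has variance at most $1/4$, so $\mathbb E\|\bar Y_1-\bar Y\|^2\le k/(4h)\le k/j$. Thus some such subset has $\|\bar Y_1-\bar Y\|\le R$, where $R=\sqrt{k/j}$.

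For each $h$-set $Y_1$, fix a cover of the ball of radius $R$ around $\bar Y_1$ by $B$ balls of radius $\gamma/8$. We can take $B\le(1+16R/\gamma)^k$, and $B=1$ if $R\le\gamma/8$. Assign to each exposed $Y$ a subset $Y_1$ as above, together with a covering ball that contains $\bar Y$.

By (5), two exposed sets $Y,Y'$ with the same assignment satisfy $|Y'\setminus Y|\le j/4$. Given $Y$, the set $Y'$ is determined by $Y'\cap Y$ and $Y'\setminus Y$. So the number of exposed $j$-sets is at most
$$\Big(\frac{2en}j\Big)^{j/2}\cdot B\cdot2^j\Big(\frac{4en}j\Big)^{j/4}.\tag{6}$$
Dividing by $\binom nj\ge(n/j)^j$ and using $256e^3<6000$, we bound the fraction by $B\,(6000j/n)^{j/4}$.

Put $u=j/256$. At least one of the following cases applies.

- If $u\le k^*$, then $1+16R/\gamma=1+\sqrt{k/(u\gamma^2)}\le ek/(u\gamma^2)$. Hence $B\le G(u)^{u}\le G(u)^{j/4}$.
- If $u>k/\gamma^2$, then $R<\gamma/16$ and $B=1$.
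- If $u>k$, then $k+1\le j/4$. Exposed sets are traces of halfspaces, so by Sauer's lemma there are at most $(4en/j)^{j/4}$ of them. The bound (6) therefore holds with 1 in place of $B$. ∎

### Proof of Theorem 10

Put $m=\lfloor rb/2\rfloor$, so that $s/(4\varepsilon)\le m\le s/(2\varepsilon)$.

**A hidden sample from $\mu$.** Write $\mathcal P=r\mu|_{c^\star}+(1-r\alpha)\mathcal P'$ for a distribution $\mathcal P'$. We generate each positive example by first tossing a coin with heads probability $r$. On heads, we read the next term of an i.i.d. sequence from $\mu$, and output it if it lies in $c^\star$. In every other case we output a draw from $\mathcal P'$.

Let $T$ consist of the first $m$ terms of the sequence. Then $T\sim\mu^m$ is independent of $S^U$. Except with probability $\delta/4$, there are at least $m$ heads, and so $T\cap c^\star\subseteq S^P$. By Lemma 12, both $T$ and $S^U$ are representative except with probability $\delta/2$.

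Suppose these events hold, and some admissible $c$ has $\mu(A_c)\ge\eta$. Put $j=|T\cap A_c|$ and $n=j+|S^U\cap A_c|$. By (1),
$$j\ge\eta m/2\ge s/32,\qquad j/n\le3m/a.\tag{7}$$
Moreover $T\cap A_c\subseteq S^P$ and $S^U\cap A_c\subseteq S^U\setminus c$. So $T\cap A_c$ is exposed in the list of the $n$ points of $T$ and $S^U$ that lie in $A_c$.

Let $E$ be the event that some $c\in\mathcal C$ satisfies (7) and has this exposure property. By Lemma 15, it remains to prove $\Pr[E]\le\delta/4$.

**Bounding $\Pr[E]$.** Condition on the $m+a$ pooled points, listed in random order. The positions of $T$ then form a uniformly random $m$-subset. The sets $A_c$ have at most $(2ea/d)^d$ traces on the list.

Fix a trace, and condition on a value of $j$ satisfying (7). The positions of $T$ within the trace form a uniformly random $j$-subset. Put $G_0=G(s/2^{13})$. By Lemma 9, this subset is exposed with probability at most $(18000\,G_0\,m/a)^{j/4}$.

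Since $G(u/2)\ge G(u)^2$, for large $M$ the hypothesis on $a$ gives
$$a/m\ge2M\,G(s/M)\ge(18000\,G_0)^2 .$$
The probability for one trace is therefore at most $(m/a)^{j/8}\le(m/a)^{s/256}$. Summing over the traces, and using $s\ge512d$ and $a/m\ge e$, we obtain
$$\Pr[E]\le\Big(\frac{2em}d\Big)^d\Big(\frac ma\Big)^{s/256-d}\le\Big(\frac{es}{\varepsilon d}\Big)^de^{-s/512}.$$
This is at most $\delta/4$ when $s\ge M(d\ln(2/\varepsilon)+\ln(2/\delta))$ and $M$ is large. ∎
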